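\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Lf}{L_{\mathrm f}}

\begin{document}

\centerline{\bf FINANCIAL FRICTION AND ANOMALOUS SCALING}
\vspace*{0.087truein}
\centerline{\bf IN INTERMITTENT MARKETS}
\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how losses from small proportional transaction costs scale when the noise is not self-similar. In the model problem of Aurell and Muratore-Ginanneschi, for any noise with stationary increments that is H\"older continuous in mean square, the best exponent is the root $\theta$ of $\zeta(2-\theta)=\theta$, where $\zeta$ gives the scaling of the structure functions. For the log-normal multifractal random walk $\theta>2/3$, while fixed holding intervals give only $2/3$. For a stock with this noise and constant positive drift, we find the exact order of the growth loss of a long-only investor, and of the diverging growth rate of an investor who may borrow. An example shows that the diffusion strategy can miss more than half of the attainable growth even if the noise is uncorrelated, and asymptotically Gaussian on the rehedging time scale.
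\end{abstract}

\section{Introduction}
\label{s:intro}
\noindent
The aim of this paper is to find how far the two-thirds law for friction losses, and the dimensional analysis behind it, extend beyond smooth diffusions. Aurell and Muratore-Ginanneschi~\cite{AM} derived the law for a model problem and for a growth-optimal portfolio of stock and bond, and closed with two suggestions. First, noise of size $(dt)^\alpha$ should give losses of order $c^{2\alpha/(1+\alpha)}$ in the friction parameter $c$, an order attained by a fixed band. Second, the diffusion solution should probably remain relevant whenever the noise is Gaussian and uncorrelated over the time between rehedgings.

We will show that one exponent $\alpha$ is not enough. Let the noise $X$ have stationary increments and be H\"older continuous in mean square, and let $\zeta(q)$ be the scaling exponent of $E|X_t|^q$ at small $t$. In the model problem, the supremum of the powers $s$ for which a loss $O(c^s)$ can be achieved is the root $\theta$ of
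\begin{equation}
\zeta(2-\theta)=\theta .
\label{eq:main}
\end{equation}
Knowing the future does not improve it (Theorem~\ref{t:general}). For the log-normal multifractal random walk, which has uncorrelated increments, the loss is of exact order $c^\theta$ with $\theta>2/3$, so fixed holding intervals have the wrong exponent (Theorem~\ref{t:cascade}). Equation~(\ref{eq:main}) also governs the long-only stock and bond problem with constant volatility and a stationary Kelly fraction in $[0,1]$, provided $\theta<2/3$ (Theorem~\ref{t:drift}).

Intermittent volatility has a stronger effect. Let the stock have constant drift $\mu>0$ and log-normal multifractal noise with intermittency parameter $0<\eta<2$, and let $\gamma$ be the transaction cost. A long-only investor then loses growth at a rate of exact order
\[
\gamma^{\eta/8}\,(\log 1/\gamma)^{-1/2}.
\]
With borrowing the optimal growth rate diverges as $\gamma\to0$, with a transition in the exponent at $\eta=2/3$ (Theorem~\ref{t:mrw}). Both statements follow from bounds for arbitrary stationary volatility (Theorem~\ref{t:vol}). These bounds also give a family of markets in which the second suggestion fails as $\gamma\to0$ (Theorem~\ref{t:example}).

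\medskip
The two-thirds law itself is well understood, see~\cite{JS,GMS} for geometric Brownian motion and~\cite{KM,CRT,BMK} for expansions and bounds in continuous semimartingale models under regularity or integrability conditions. Autran~\cite{Autran} has recently treated the model problem for fractional Brownian motion, which is self-similar. Rates in other tracking problems with irregular targets are found in~\cite{RT,NV}. We know of no earlier determination of the friction exponent for general noise, or in multifractal markets~\cite{MFC,BDM}.

Several of our tools are borrowed. Inequality~(\ref{eq:three}) is a continuous-time form of the memoryless 3-competitive algorithm of Bansal et al.~\cite{Bansal}. With foresight the model problem is an interpolation problem between $L^2$ and functions of bounded variation, whose link with Besov spaces and wavelet thresholding is classical~\cite{DeVore,CDDD}. Theorem~\ref{t:general} combines these two ideas. Our use of the renewal theorem follows the pattern of~\cite{Goldie}, and leverage inversely proportional to realized variance is familiar from~\cite{MM}.

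\section{Stocks, bonds and intermittent noise}
\label{s:market}
\noindent
In this section we write down the portfolio dynamics and recall the multifractal random walk. We write $f\asymp g$ if $f/g$ stays between two positive constants as the friction tends to zero.

The bond has constant price, and the stock obeys
\begin{equation}
dS_t/S_t=\mu_t\,dt+dZ_t .
\end{equation}
Here $\mu_t$ is bounded and progressively measurable, and $Z$ is a continuous square-integrable martingale with quadratic variation $M$. The investor starts with wealth one in bonds. The number of shares held, $n_t$, is adapted, right-continuous and of finite variation, and wealth changes by
\[
dW=n_-\,dS-\gamma S\,|dn|,\qquad 0<\gamma\le 1/4 .
\]
The fraction in stock is $l=nS/W$. We require $W>0$ and $\gamma|l|\le1$, so that the position can be liquidated without debt.

Let $C$ be the accumulated logarithmic cost. It increases by $\gamma S|dn|/W$ under continuous trading and by $\log(W_-/W)$ at a jump. It\^o's formula gives
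\begin{align}
E\log W_T&=E\Big[\int_0^T\mu_tl_t\,dt-\frac12\int_0^T l_t^2\,dM_t-C_T\Big],
\label{eq:logW}\\
dl&=l(1-l)(\mu_t\,dt+dZ-l\,dM)+dU,\qquad |dU|\le \frac{2}{\gamma}\,dC .
\label{eq:l}
\end{align}
The stochastic integral drops out of~(\ref{eq:logW}) because $l$ is bounded. The term $dU$ is the effect of trading. It equals $S\,dn/W+l\,dC$ under continuous trading and $S\Delta n/W_-+l(1-W/W_-)$ at a jump, and each summand is at most $dC/\gamma$ in size.

We write $\lambda(\gamma)$ for the supremum of $\liminf_{T\to\infty}T^{-1}E\log W_T$ over all strategies, and $\lambda_+(\gamma)$ for the supremum over long-only strategies, that is, those with $0\le l\le1$.

\medskip
The log-normal multifractal measure has parameters $\sigma>0$, $T_0>0$ and $0<\eta<2$. It is the Gaussian multiplicative chaos formally written $dM_t=\sigma^2e^{\omega_t-E\omega_t^2/2}dt$, where $\omega$ is centred Gaussian with covariance $\eta\log^+(T_0/|t-s|)$. We use the following known facts~\cite{BM,RV}.
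\begin{itemize}
\item $M$ is continuous and strictly increasing, has stationary increments, and $EM_t=\sigma^2t$. Increments further apart than $T_0$ are independent, so $M_t/t\to\sigma^2$ as $t\to\infty$.
\item The law of the process $M_{T_0t}/T_0$ does not depend on $T_0$. The variable $G=M_{T_0}/T_0$ has finite moments of all negative orders.
\item For $0<r<1$,
\begin{equation}
(M_{rt})_{t\le T_0}\overset{\rm law}{=}(re^{\Omega_r}M_t)_{t\le T_0},
\label{eq:scaling}
\end{equation}
where $\Omega_r$ is independent of $M$ and Gaussian, with variance $\eta\log(1/r)$ and mean $-\frac\eta2\log(1/r)$.
\end{itemize}
The {\it multifractal random walk} is $Z_t=B_{M_t}$, where $B$ is a Wiener process independent of $M$. It is a continuous martingale with quadratic variation $M$, and it has the same covariance as $\sigma B$. By~(\ref{eq:scaling}), for $t\le T_0$ and $0<q\le2$,
\begin{equation}
E|Z_t|^q={\rm const}\cdot t^{\zeta(q)},\qquad \zeta(q)=\frac q2+\frac\eta8\,q(2-q).
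\label{eq:zetamrw}
\end{equation}
Any filtration in which $Z$ is a martingale may be used. The investor may thus see past prices only, or may know the whole path of $M$ in advance.

\section{Friction losses beyond smooth diffusions}
\label{s:losses}
\noindent
We begin with the model problem, first for general noise and then for cascades. After that we return to the full problem of equations~(\ref{eq:logW}) and~(\ref{eq:l}). Each derivation ends with the theorem it proves.

\subsection{The model problem with general noise}
\label{ss:model}
\noindent
Let $X$ be a right-continuous process with left limits and stationary increments, with $X_0=0$ and not identically zero. We assume
\begin{equation}
EX_t^2<\infty\ \hbox{ for all $t$},\qquad EX_t^2=O(t^\epsilon)\ \hbox{ as $t\to0$, for some $\epsilon>0$}.
\label{eq:holder}
\end{equation}
We call such a process a {\it noise}. A control is a right-continuous process $Y$ of finite variation with $Y_{0-}=0$. Writing $x=X-Y$, and $\TV$ for total variation, its cost is
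\begin{equation}
J_T(Y)=\frac12\int_0^Tx_t^2\,dt+c\,\TV_{[0,T]}(Y).
\end{equation}
Its loss is $\limsup_{T\to\infty}EJ_T/T$. Let $L(c)$ be the infimum of the loss over adapted controls, and $\Lf(c)\le L(c)$ the infimum when foresight is allowed. For $X=\sqrt{2D}\,B$ this is the model problem of~\cite{AM}, with the origin at the frictionless optimum and the curvature $b$ equal to one.

\paragraph{A potential that suits every noise.}
Let the control be given by the potential $V(x)=|x|^3/(12c)$, that is
\begin{equation}
\dot Y=V'(x)=\frac{x|x|}{4c},\qquad Y_0=0 .
\label{eq:cubic}
\end{equation}
The solution stays between the running infimum and supremum of $X$. It therefore exists for all times, and it is adapted. Its cost per unit time is $\frac34x^2$.

Let $\tilde Y$ be any other control and $\tilde x=X-\tilde Y=x+(Y-\tilde Y)$. Apply the chain rule to $((Y-\tilde Y)^2+\varepsilon)^{1/2}$ and let $\varepsilon\to0$. With ${\rm sign}(0)=0$, this gives
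\[
0\le 3c\,|Y_T-\tilde Y_T|\le\frac34\int_0^Tx^2\,{\rm sign}\big((Y-\tilde Y)x\big)\,dt+3c\,\TV_{[0,T]}(\tilde Y).
\]
Add $J_T(Y)=\frac34\int_0^T x^2dt$. Where the sign is negative the two integrands cancel. Elsewhere $|\tilde x|\ge|x|$, and their sum is at most $\frac32\tilde x^2$. Hence, path by path,
\begin{equation}
J_T(Y)\le3J_T(\tilde Y),\qquad\hbox{and so}\qquad L\le3\Lf .
\label{eq:three}
\end{equation}

\paragraph{A lower bound from each time scale.}
Put
\begin{equation}
\psi_c(t)=E\min\big(X_t^2,\;c|X_t|/t\big).
\end{equation}
For any control, $\Delta=X_{s+t}-X_s$ satisfies $|\Delta|\le|x_s|+|x_{s+t}|+\TV_{(s,s+t]}(Y)$. Either the last term or the sum of the first two is at least $|\Delta|/2$. Therefore
\[
\min\big(\Delta^2,c|\Delta|/t\big)\le8(x_s^2+x_{s+t}^2)+\frac{2c}{t}\,\TV_{(s,s+t]}(Y).
\]
Integration over $0<s<T-t$ gives
\begin{equation}
(T-t)\,\psi_c(t)\le32\,E\Big[\frac12\int_0^Tx^2ds+c\,\TV_{(0,T)}(Y)\Big].
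\label{eq:lower}
\end{equation}
Thus $\Lf(c)\ge\psi_c(t)/32$ for every $t>0$.

\paragraph{An upper bound from all time scales.}
Expand $X$ in the Haar basis on each interval $[j,j+1)$. To a dyadic interval $I=[u,u+2t)$, with $t=2^{-k}$ and $k\ge1$, belongs the function equal to $-1$ on its left half and $+1$ on its right half. This function has total variation $4$, and its coefficient is
\[
d_I=\frac1{2t}\int_u^{u+t}(X_{s+t}-X_s)\,ds .
\]
Let $Y$ consist of the means over the unit intervals and the terms with $|d_I|>c/t$. A dropped term costs $\frac12|I|d_I^2$, by orthogonality, and a retained term costs at most $4c|d_I|$. In both cases the cost is at most $2|I|\,m(d_I)$, where $m(z)=\min(z^2,c|z|/t)$.

Let $\phi$ be the even convex function that equals $z^2$ for $|z|\le c/t$ and continues along its tangents. Then $m\le\phi\le2m$ and $\phi(z/2)\le\phi(z)/2$. Jensen's inequality gives $Em(d_I)\le\frac12E\phi(X_t)\le\psi_c(t)$. Consecutive means differ by at most $E|X_1|$ in expectation. We conclude that
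\begin{equation}
\Lf(c)\le c\,E|X_1|+2\sum_{k\ge1}\psi_c(2^{-k}).
\label{eq:upper}
\end{equation}
The sum is finite by~(\ref{eq:holder}), so $Y$ is indeed a control.

\paragraph{The exponent.}
For $0<q\le2$ define
\begin{equation}
\zeta(q)=\liminf_{t\to0}\frac{\log E|X_t|^q}{\log t}.
\label{eq:zeta}
\end{equation}
By H\"older's inequality $\zeta$ is concave and $\zeta(q)\ge q\zeta(2)/2>0$. Choose $t_1$ with $E|X_{t_1}|>0$. Since $E|X_{t_1}|\le jE|X_{t_1/j}|$ for every integer $j\ge1$, we have $\zeta(1)\le1$. The concave function $\zeta(2-s)-s$ is thus positive at $s=0$ and nonpositive at $s=1$. It has exactly one zero $\theta$ in $(0,1]$, and it is positive before $\theta$ and negative after.

If $0<s<\theta$, we use $\psi_c(t)\le c^st^{-s}E|X_t|^{2-s}$. As $\zeta(2-s)>s$, the sum in~(\ref{eq:upper}) is $O(c^s)$.

Conversely, $\Lf(c)\ge\psi_c(t_1)/32\ge{\rm const}\cdot c$ for $c\le1$, which excludes powers above one. Suppose that $\Lf(c)\le Kc^s$ for $c\le1$, with $0<s<1$. For $t<1$ and $u\le1/t$, the lower bound with $c=ut$ gives
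\[
u^2P(|X_t|>u)\le\psi_{ut}(t)\le32K(ut)^s .
\]
Splitting the range of $|X_t|$ at $t$ and $1/t$, we find
\[
E|X_t|^{2-s}\le t^{2-s}+64Kt^s\int_t^{1/t}\frac{du}{u}+t^sEX_t^2=O\big(t^s\log(1/t)\big).
\]
Hence $\zeta(2-s)\ge s$, that is $s\le\theta$. We have proved the following.

\begin{theorem}
\label{t:general}
For every noise $X$ as defined above, and every $c>0$,
\[
\frac1{32}\sup_{t>0}\psi_c(t)\le\Lf(c)\le L(c)\le3\Lf(c)\le3c\,E|X_1|+6\sum_{k\ge1}\psi_c(2^{-k}).
\]
The control~(\ref{eq:cubic}) has loss at most $3\Lf(c)$. If $\theta$ is the unique root in $(0,1]$ of $\zeta(2-\theta)=\theta$, with $\zeta$ as in~(\ref{eq:zeta}), then
\[
\liminf_{c\to0}\frac{\log L(c)}{\log c}=\liminf_{c\to0}\frac{\log \Lf(c)}{\log c}=\theta .
\]
\end{theorem}

No Markov, martingale or scaling property was used. Suppose now that the increments are centred and uncorrelated, so that $\zeta(2)=1$. Then $\zeta(q)-q/2$ is concave and nonnegative, and it vanishes at $q=4/3$ only if it vanishes on all of $(0,2]$. For such noise $\theta\ge2/3$, and the exponent is two thirds precisely when $\zeta(q)=q/2$ on $(0,2]$.

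\subsection{Cascades and a renewal equation}
\label{ss:cascade}
\noindent
Theorem~\ref{t:general} leaves room for logarithmic corrections. For an exact cascade there are none. Assume that the noise has $E\sup_{t\le1}X_t^2<\infty$ and
\begin{equation}
(X_{t/2})_{t\le1}\overset{\rm law}{=}(AX_t)_{t\le1},\qquad EA^2<1<2EA ,
\label{eq:cascade}
\end{equation}
where $A>0$ is independent of $X$ and has a density. The function $\varphi(s)=2^sEA^{2-s}$ is convex and finite on $[0,2]$, and $\varphi(0)<1<\varphi(1)$. So $\varphi(\theta)=1$ for a unique $\theta\in(0,1)$, and $0<\varphi'(\theta)<\infty$. The result will show that this $\theta$ agrees with that of Theorem~\ref{t:general}.

For an interval $I$ let
\[
e(I)=\inf_Y\Big\{\frac12\int_I(X-Y)^2dt+c\,\TV_{{\rm int}\,I}(Y)\Big\},\qquad \Phi(c)=E\,e([0,1)).
\]
The infimum may be taken over step functions with rational data, so near-minimizers can be chosen measurably. Truncating $Y$ at the infimum and supremum of $X$ on $I$ does not increase the cost. After this truncation, joining the controls of two adjacent intervals costs at most $c$ times the oscillation of $X$ over their union. Let $\rho$ be the expected oscillation over $[0,1]$. Since $e$ is superadditive,
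\begin{equation}
\Phi(c)\le\Lf(c)\le\Phi(c)+2\rho c .
\label{eq:cell}
\end{equation}
The choice $Y=0$ shows that $\Phi$ is bounded, and~(\ref{eq:lower}) with $T=1$ shows that it is positive.

By the same joining argument, $r(c)=\Phi(c)-2E\,e([0,\frac12))$ satisfies
\[
0\le r(c)\le{\rm const}\cdot\min(c,1).
\]
It is continuous, being a difference of concave functions of $c$. On the half interval we use~(\ref{eq:cascade}), rescaling time by $2$ and the control by $A$. This yields
\begin{equation}
\Phi(c)=E\big[A^2\,\Phi(2c/A)\big]+r(c).
\label{eq:recursion}
\end{equation}
Put $g(u)=e^{\theta u}\Phi(e^{-u})$ and $f(u)=e^{\theta u}r(e^{-u})$. Let $\xi$ have the law of $\log(2/A)$ under the probability with density $2^\theta A^{2-\theta}$. Then $\xi$ has a density and mean $\varphi'(\theta)$, and~(\ref{eq:recursion}) reads
\[
g(u)=E\,g(u-\xi)+f(u).
\]
After $j$ iterations the remainder is at most $e^{\theta u}(EA^2)^j\sup\Phi$, which tends to zero. With independent copies $\xi_i$ of $\xi$ we therefore have
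\begin{equation}
g(u)=\sum_{j\ge0}E\,f(u-\xi_1-\dots-\xi_j).
\label{eq:renewal}
\end{equation}

The key renewal theorem on the line~\cite[Ch.~XI]{Feller} states that, for non-lattice steps with finite positive mean and directly Riemann integrable $f$, such a sum tends to $\int f/E\xi$ as $u\to+\infty$. Our $f$ qualifies, since it is continuous and $0\le f(u)\le{\rm const}\cdot\min(e^{\theta u},e^{-(1-\theta)u})$. It is not identically zero, by~(\ref{eq:renewal}) and $\Phi>0$. Together with~(\ref{eq:three}) and~(\ref{eq:cell}) this gives the following.

\begin{theorem}
\label{t:cascade}
Let the noise satisfy $E\sup_{t\le1}X_t^2<\infty$ and~(\ref{eq:cascade}), where $A$ has a density. Let $\theta\in(0,1)$ solve $2^\theta EA^{2-\theta}=1$. Then
\[
\lim_{c\to0}\frac{\Lf(c)}{c^\theta}=\frac1{\varphi'(\theta)}\int_0^\infty\frac{r(c)}{c^{1+\theta}}\,dc\in(0,\infty),
\qquad L(c)\asymp c^\theta .
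\]
\end{theorem}

For the multifractal random walk take $T_0$ as the unit of time. By~(\ref{eq:scaling}) the theorem applies with $A^2=\frac12e^{\Omega_{1/2}}$, for which $EA^q=2^{-\zeta(q)}$. Solving~(\ref{eq:main}) with~(\ref{eq:zetamrw}) gives
\begin{equation}
\theta=\frac{8}{6-\eta+\sqrt{(6-\eta)^2+8\eta}}\;>\;\frac23 .
\label{eq:thetamrw}
\end{equation}

Compare this with the deep-pit potential of~\cite{AM}, which reflects $x$ at $\pm d/2$. Under it, $x_t$ is a reflected Wiener process read at the independent time $M_t$, so $Ex_t^2\to d^2/12$. It\^o's formula for $x^2$ gives $d\cdot E\,\TV_{[0,T]}(Y)=\sigma^2T-Ex_T^2$. The loss is hence $d^2/24+c\sigma^2/d$, with minimum $\frac18(12\sigma^2c)^{2/3}$, exactly as for a smooth diffusion. The best deep pit is therefore worse than the cubic potential by a factor of order $c^{2/3-\theta}$, which diverges.

\subsection{Stock and bond with fluctuating drift}
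\label{ss:drift}
\noindent
Let $Z=\sigma B$ and $\mu_t=\sigma^2l^*_t$, where the Kelly fraction $l^*$ is adapted and stationary, with values in $[0,1]$. Assume that $X=l^*-l^*_0$ is a noise in the sense of section~\ref{ss:model}. The frictionless growth rate is $\lambda_0=\frac12\sigma^2E(l_0^*)^2$, and~(\ref{eq:logW}) becomes
\begin{equation}
\lambda_0T-E\log W_T=E\Big[\frac{\sigma^2}2\int_0^T(l-l^*)^2dt+C_T\Big].
\label{eq:driftloss}
\end{equation}
We compare this with the model problem at $c=\gamma$. Constants $K$ depend only on $\sigma$.

For a long-only strategy, (\ref{eq:l}) reads $l=U+R$, where $R$ is an It\^o process with bounded coefficients. Let $R'$ be $R$ frozen between the multiples of $\gamma^{2/3}$. Then $E(R_t-R'_t)^2\le K\gamma^{2/3}$, and the expected variation of $R'$ per unit time is at most $K\gamma^{-1/3}$. The control $Y=U+R'-l_0^*$ has $X-Y=(l^*-l)+(R-R')$. By~(\ref{eq:driftloss}) and $\gamma|dU|\le2\,dC$,
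\[
\Lf(\gamma)\le K\big(\lambda_0-\lambda_+(\gamma)+\gamma^{2/3}\big).
\]

Conversely, take $Y$ from~(\ref{eq:cubic}), so that $y=l^*_0+Y$ lies in $[0,1]$. Trade to $l=y$ at time zero, and again whenever $|l-y|$ reaches $d=\gamma^{1/3}$. A trade of the latter kind multiplies wealth by a factor $w$ with
\[
1-w=\gamma|wy-l|\le\gamma(d+1-w).
\]
It therefore adds at most $2\gamma d$ to $C$, and it lowers $(l-y)^2$ by $d^2$. If $\nu_T$ counts these trades, It\^o's formula for $(l-y)^2$ gives
\[
d^2E\nu_T\le KT+2d\,E\,\TV_{[0,T]}(Y).
\]
Applied first up to the $j$th trade, this bound also shows that trades do not accumulate. Since $(l-l^*)^2\le2d^2+2(X-Y)^2$, equations~(\ref{eq:driftloss}) and~(\ref{eq:three}) give $\lambda_0-\lambda_+(\gamma)\le K(\Lf(\gamma)+\gamma^{2/3})$. With Theorem~\ref{t:general} we obtain:

\begin{theorem}
\label{t:drift}
Let the volatility be constant, and let the Kelly fraction $l^*\in[0,1]$ be adapted and stationary, with $X=l^*-l_0^*$ a noise. Then
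\[
\lambda_0-\lambda_+(\gamma)+\gamma^{2/3}\asymp L(\gamma)+\gamma^{2/3}.
\]
If the root $\theta$ of~(\ref{eq:main}) is less than $2/3$, then
\[
\liminf_{\gamma\to0}\frac{\log(\lambda_0-\lambda_+(\gamma))}{\log\gamma}=\theta .
\]
\end{theorem}

\subsection{Stock and bond with fluctuating volatility}
\label{ss:vol}
\noindent
Now let the drift be a constant $\mu>0$, and assume only that $M$ has stationary increments. The two relevant quantities will be
\begin{equation}
F=E\min\Big(1,\frac{M_{\gamma/\mu}}{\gamma}\Big),\qquad H(t)=E\,\frac{\gamma}{\gamma^2+M_t}.
\label{eq:FH}
\end{equation}
We cut time into cells $I=(t_0,t_0+h]$. Write $M_I$ and $C_I$ for the increments of $M$ and $C$ over a cell, and put
\[
Q=\int_Il^2\,dM,\qquad N_t=\int_{t_0}^tl(1-l)\,dZ,\qquad N^*=\sup_I|N|.
\]
We call $\mu\int_Il\,dt-\frac12Q-C_I$ the gain of the cell. By~(\ref{eq:logW}), the growth rate is the long-run average of the expected gains, divided by $h$. We may assume $EC_I<\infty$. By~(\ref{eq:l}), the oscillation of $l$ over the cell obeys
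\begin{equation}
\osc\le\mu h\sup_I|l(1-l)|+Q\sup_I|1-l|+2N^*+\frac2\gamma\,C_I .
\label{eq:osc}
\end{equation}
We use two standard inequalities for continuous martingales started at zero~\cite{RY}: $P(N^*\ge a)\le E\langle N\rangle/a^2$ and $EN^*\le3E\langle N\rangle^{1/2}$.

\paragraph{Long-only: a lower bound on the loss.}
Take $h=\gamma/\mu$. The gain falls short of $\mu h$ by
\[
\Delta=\mu\int_I(1-l)\,dt+\tfrac12Q+C_I .
\]
Suppose $\osc\le1/4$. Then either $l\le3/4$ throughout the cell and $\Delta\ge\gamma/4$, or $l\ge1/2$ throughout and $\Delta\ge M_I/8$. In both cases $\min(\gamma,M_I)\le8\Delta$.

Suppose $\osc>1/4$. The first term in~(\ref{eq:osc}) is at most $1/16$, so one of $Q$, $2N^*$ and $2C_I/\gamma$ exceeds $1/16$. As $\langle N\rangle\le Q$ and $\gamma\le1/4$,
\[
\gamma\,P(\osc>1/4)\le\gamma(16+1024)EQ+32EC_I\le520\,E\Delta .
\]
Together the two cases give $\gamma F=E\min(\gamma,M_I)\le528\,E\Delta$. Hence $\mu-\lambda_+\ge\mu F/528$.

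\paragraph{Long-only: a strategy.}
Keep $h=\gamma/\mu$ and start each cell with $l=1$. If the increment of $M$ reaches $\gamma$, sell everything, and buy back at the end of the cell. The round trip costs $\log\frac{1+\gamma}{1-\gamma}\le\frac52\gamma$, and no other trading is needed. Therefore
\[
\Delta\le\tfrac12\min(\gamma,M_I)+\big(\gamma+\tfrac52\gamma\big)\mathbf 1_{\{M_I\ge\gamma\}}\le4\min(\gamma,M_I),
\]
and $\mu-\lambda_+\le4\mu F$.

\paragraph{With borrowing: an upper bound on growth.}
Take $h=\gamma/(600\mu)$. Put $u=1+\sup_I|l|\le2/\gamma$ and $\underline l=\inf_I|l|$. The first term in~(\ref{eq:osc}) is at most $u/4$, and the second is at most $uQ$. For the third,
\[
2EN^*\le6E\big[u\sqrt Q\big]\le E\big[u/4+36uQ\big].
\]
Insert these bounds in $u\le1+\underline l+\osc$ and rearrange:
\[
Eu\le2+2E\underline l+\frac{148}\gamma EQ+\frac4\gamma EC_I .
\]
The expected gain is at most $\frac{\gamma}{600}Eu-\frac12EQ-EC_I$. Since $Q\ge\underline l^{\,2}M_I$ and $\gamma\underline l\le1$, this is at most
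\[
\frac\gamma{300}+E\Big[\frac{\gamma\underline l}{300}-\frac14\,\underline l^{\,2}M_I\Big]
\le\frac\gamma{300}+\frac1{300}E\min\Big(1,\frac{\gamma^2}{M_I}\Big)
\le\frac{\gamma}{300}\big(1+2H(h)\big).
\]
Division by $h$ gives $\lambda\le2\mu+4\mu H(h)$.

\paragraph{With borrowing: a strategy.}
Here we need quiet periods to persist. Assume that, for some $\delta\in(0,1]$,
\begin{equation}
H(2h)\ge\delta H(h),\qquad h=\frac{64\gamma}{\delta\mu}.
\label{eq:doubling}
\end{equation}
Set $\varepsilon=\delta/1000$. At the start of each cell but the first, compute
\[
m=\gamma^2+M_{t_0}-M_{t_0-h},\qquad a=\varepsilon\gamma/m .
\]
Note that $\gamma a\le\varepsilon$, that $a^2m=\varepsilon\gamma a\le\varepsilon^2$, and that $Ea=\varepsilon H(h)$. If $a<1$, stay in bonds. Otherwise buy until $l=a$, hold the shares, and sell them all at the first of three events:
\begin{itemize}
\item[(i)] the cell ends;
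\item[(ii)] $M_t-M_{t_0}$ reaches $2m/\delta$;
\item[(iii)] $|l-a|$ reaches $a/2$.
\end{itemize}
The strategy is admissible, since $\gamma l\le\frac32\varepsilon$. Purchase and sale together cost at most $3\gamma a$, and netting a sale against the next purchase only lowers the cost. Moreover $\frac12Q\le\frac94a^2m/\delta\le\gamma a$.

While the shares are held, $|l(1-l)|\le\frac94a^2$. The drift terms in~(\ref{eq:l}) therefore move $l$ by at most
\[
\frac94a^2\Big(\frac{64\gamma}\delta+\frac{3am}\delta\Big)\le\frac94\,a\,\frac{64\varepsilon+3\varepsilon^2}{\delta}\le\frac a4 .
\]
The martingale term has quadratic variation at most $\frac{81}{8}a^2\varepsilon^2/\delta$. Given the past at $t_0$, event (iii) thus has probability at most $162\varepsilon^2/\delta\le\delta/4$.

Let $p$ be the conditional probability that $M_I<2m/\delta$. With conditional probability at least $p-\delta/4$ the shares are held to the end, and then $\mu\int_Il\,dt\ge32\gamma a/\delta$. When $a\ge1$, the conditional expected gain is consequently at least
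\begin{equation}
\gamma a\,(32p/\delta-12).
\label{eq:gain}
\end{equation}
When $a<1$ the gain is zero and~(\ref{eq:gain}) is at most $\mu h/2$. Finally,
\[
\frac{\varepsilon\gamma}{m+M_I}\le a\,\mathbf 1_{\{M_I<2m/\delta\}}+\frac\delta2\,a .
\]
The left side has expectation $\varepsilon H(2h)\ge\delta Ea$, so $E[ap]\ge\frac\delta2Ea$. The expected gain of a cell is hence at least $4\gamma\varepsilon H(h)-\mu h/2$. We collect the four bounds.

\begin{theorem}
\label{t:vol}
Let the drift be a constant $\mu>0$, and let $Z$ be a continuous square-integrable martingale whose quadratic variation has stationary increments. For $0<\gamma\le1/4$, with $F$ and $H$ as in~(\ref{eq:FH}),
\[
\frac{\mu F}{528}\le\mu-\lambda_+(\gamma)\le4\mu F,\qquad
\lambda(\gamma)\le2\mu+4\mu H\Big(\frac\gamma{600\mu}\Big).
\]
If~(\ref{eq:doubling}) holds, then also
\[
\lambda(\gamma)\ge\frac{\delta^2\mu}{16000}\,H\Big(\frac{64\gamma}{\delta\mu}\Big)-\frac\mu2 .
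\]
\end{theorem}

\subsection{The multifractal market}
\label{ss:mrw}
\noindent
It remains to evaluate $F$ and $H$ for the multifractal random walk. For $2t\le T_0$, the variable $M_t$ has the law of $\frac12e^{\Omega_{1/2}}M_{2t}$. Therefore
\[
H(2t)\le H(t)\le H(2t)\,E\max\big(1,2e^{-\Omega_{1/2}}\big).
\]
So~(\ref{eq:doubling}) holds for small $\gamma$, with $\delta$ depending only on $\eta$. Moreover, both values of $H$ in Theorem~\ref{t:vol} are comparable to $H(\gamma/\mu)$.

Put $\Lambda=\log(\mu T_0/\gamma)$. By~(\ref{eq:scaling}), $M_{\gamma/\mu}/\gamma$ has the law of $e^\Omega G/\mu$, where $\Omega$ is independent of $G$ and Gaussian with mean $-\eta\Lambda/2$ and variance $\eta\Lambda$. Writing out its density,
\[
F=\frac{e^{-\eta\Lambda/8}}{\sqrt{2\pi\eta\Lambda}}\;E\int\min(1,e^yG/\mu)\,e^{-y/2}\,e^{-y^2/(2\eta\Lambda)}\,dy .
\]
By monotone convergence, the expected integral tends to $4E\sqrt{G/\mu}\in(0,\infty)$.

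Next, $H(\gamma/\mu)=E(\gamma+e^\Omega G/\mu)^{-1}$. Suppose first that $\eta\le2/3$. Tilting the law by $e^{-\Omega}$ gives
\[
H(\gamma/\mu)=e^{\eta\Lambda}\,\tilde E\big(\mu T_0e^{-\Lambda-\Omega}+G/\mu\big)^{-1},
\]
where $\Omega$ now has mean $-3\eta\Lambda/2\ge-\Lambda$. The last expectation lies between $\frac12E(\mu T_0+G/\mu)^{-1}$ and $\mu EG^{-1}$.

Suppose instead that $\eta>2/3$, so that $\beta=1/\eta-1/2$ lies in $(0,1)$. The substitution $\Omega=y-\Lambda$ gives
\[
H(\gamma/\mu)=\frac{e^{-\Lambda(2-\eta)^2/(8\eta)}}{\gamma\sqrt{2\pi\eta\Lambda}}\;E\int\frac{e^{\beta y}\,e^{-y^2/(2\eta\Lambda)}}{1+e^yG/(\mu^2T_0)}\,dy .
\]
The expected integral tends to a positive multiple of $EG^{-\beta}<\infty$. In both cases $H(\gamma/\mu)\to\infty$, so the additive constants in Theorem~\ref{t:vol} do not matter.

\begin{theorem}
\label{t:mrw}
Let the drift be a constant $\mu>0$, and let $Z$ be the log-normal multifractal random walk with fixed $\sigma$, $T_0$ and $0<\eta<2$. As $\gamma\to0$,
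\[
\mu-\lambda_+(\gamma)\asymp\frac{\gamma^{\eta/8}}{\sqrt{\log(1/\gamma)}},\qquad
\lambda(\gamma)\asymp
\begin{cases}
\gamma^{-\eta}, & \eta\le2/3,\\[6pt]
\dfrac{\gamma^{-1+(2-\eta)^2/(8\eta)}}{\sqrt{\log(1/\gamma)}}, & \eta>2/3 .
\end{cases}
\]
\end{theorem}

Without friction this market is degenerate. A long-only investor can collect nearly all of the drift while avoiding nearly all of the variance, so the frictionless rate is $\mu$, and $\mu-\lambda_+$ is the friction loss. With borrowing the frictionless rate is infinite. Any friction makes it finite, much as friction removes arbitrage from fractional markets~\cite{Guasoni}. The loss exponent $\eta/8$ is always below $1/4$, and it can be arbitrarily small.

\section{Dimensional analysis revisited}
\label{s:dim}
\noindent
If $\zeta(q)=\alpha q$, the root of~(\ref{eq:main}) is $2\alpha/(1+\alpha)$. Theorem~\ref{t:general} then confirms the exponent obtained by dimensional analysis in~\cite{AM}.

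The general case has a simple heuristic reading. Suppose that at time scale $\tau$ the noise has size $\tau^\alpha$ during a fraction $\tau^{\chi(\alpha)}$ of the time, so that $\zeta(q)=\min_\alpha(q\alpha+\chi(\alpha))$. Each $\alpha$ has its own rehedging time $\tau=c^{1/(1+\alpha)}$. Adding the losses gives
\[
\theta=\min_\alpha\frac{2\alpha+\chi(\alpha)}{1+\alpha},
\]
which is~(\ref{eq:main}) again. This is the argument of the fluctuating dissipation scale in turbulence~\cite{PV,Nelkin}, with friction in the place of viscosity. It also suggests why a fixed band fails: the right width depends on $\alpha$.

\medskip
We turn finally to the second suggestion of~\cite{AM}. For a smooth diffusion the time between rehedgings is of order $\tau=\gamma^{2/3}$. Theorem~\ref{t:vol} involves another time, $h=\gamma/\mu$, which the drift needs to pay for one trade. Since $h\ll\tau$, a cascade can be placed between the two.

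Fix $0<\mu<\sigma^2$ and $0<\eta<2$. Take $M$ with $T_0=\gamma^{5/6}$, and smooth it over the time $h$:
\begin{equation}
\frac{dS_t}{S_t}=\mu\,dt+dZ_t,\qquad dZ_t=\sqrt{v_t}\,dB_t,\qquad v_t=\frac{M_{t+h}-M_t}{h},
\label{eq:example}
\end{equation}
with $B$ independent of $M$. The variance $v$ is stationary, continuous and positive, with mean $\sigma^2$. This market is not degenerate, as its frictionless growth rate $\frac12\mu^2Ev_0^{-1}$ is finite. Integration of $v$ gives
\[
M_t-M_h\le\langle Z\rangle_t\le M_{t+h}.
\]
Since $\tau/T_0\to\infty$ and $h/\tau\to0$, it follows that $\langle Z\rangle_{\tau s}/\tau\to\sigma^2s$ in probability for each $s$. The continuous martingales $\tau^{-1/2}Z_{\tau s}$ therefore converge in law to $\sigma B_s$.

On the other hand $\langle Z\rangle_h/\gamma\le M_{2h}/\gamma$. This tends to zero in probability by~(\ref{eq:scaling}), because $h/T_0\to0$. So $F\to0$ in the market~(\ref{eq:example}), and Theorem~\ref{t:vol}, whose constants are universal, gives $\lambda_+\to\mu$. Lastly, if $l$ stays within $o(1)$ of $\mu/\sigma^2$, then~(\ref{eq:logW}) and $Ev_t=\sigma^2$ bound the growth rate by $\mu^2/(2\sigma^2)+o(1)$.

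\begin{theorem}
\label{t:example}
Let $0<\mu<\sigma^2$. In the markets~(\ref{eq:example}), which depend on $\gamma$, the noise has uncorrelated increments and variance $\sigma^2t$. Rescaled to the time $\gamma^{2/3}$, it converges in law to $\sigma B$ as $\gamma\to0$. Nevertheless $\lambda_+(\gamma)\to\mu$, whereas every strategy that keeps $l$ uniformly within $o(1)$ of $\mu/\sigma^2$ grows at a rate of at most $\mu^2/(2\sigma^2)+o(1)$.
\end{theorem}

The holding interval designed for a smooth diffusion is such a strategy. Since $\mu^2/(2\sigma^2)<\mu/2$, it obtains less than half of the growth open to a long-only investor who watches the realized variance.

Our results fix exponents and, for the multifractal random walk, exact orders. They leave open the sharp prefactors for an investor without foresight.

\end{document}
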